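# When does a convergence law imply asymptotic elimination?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convergence law on the random graph $G(n,p)$, with $p$ constant, forces asymptotic elimination. For extensions of first-order logic by arbitrary sets of Mostowski quantifiers, this implication holds if and only if $p$ is algebraic. The same is true for real-valued logics whose (unconditional) aggregation functions include the maximum and all ct-continuous functions. For transcendental $p$ we give an explicit quantifier, binding one variable, which preserves the zero-one law and cannot be eliminated.

## 1. Introduction

Convergence laws are often proved by showing that every formula is asymptotically equivalent to one without quantifiers or aggregation functions. Koponen and Weitkämper [KW] isolate a continuity condition which makes such an elimination possible. To see that the condition cannot simply be dropped, they point to a sentence whose probability does not converge [KW, Remark 5.12]. This suggests a converse question. Is nonconvergence the only way in which elimination can fail?

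We answer this for the random graph with constant edge probability $p\in(0,1)$. The answer, Theorem 5.1, depends on the arithmetic of $p$. If $p$ is algebraic, then every extension of first-order logic by Mostowski quantifiers that has a convergence law also has almost sure quantifier elimination. No monotonicity or computability is assumed. If $p$ is transcendental, then the quantifier "the set has even size and density about $p$" cannot be eliminated, although it preserves the zero-one law. The same dichotomy holds for unconditional aggregation functions, provided that the maximum and all ct-continuous functions of [KW] are available.

Sufficient conditions for elimination or concentration are given in [Kai, KL, KW, ABL, BZ]. Nonconvergence is known for particular quantifiers: critical probability quantifiers [KL], the parity quantifier, which obeys a modular convergence law instead [KK], and the Härtig quantifier, which interprets arithmetic [HHMS]. For algebraic $p$ we obtain nonconvergence for every Mostowski quantifier that cannot be eliminated.

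In the other direction, Shelah [Sh] used a random construction to obtain a Lindström quantifier with a zero-one law and no elimination, and asked for a reasonably defined one. For transcendental $p$ our quantifier is an explicit example. It depends on $p$, and it must bind a single variable (Remark 5.3).

The main idea is to define, inside the logic, the periods of a quantifier. A large period yields enough arithmetic to estimate $n$. A small period $q$ lets us express that $q$ divides $n$, and only this step needs $p$ to be algebraic. Periodicity also governs cardinality quantifiers on ordered structures [Luo]. We borrow the use of small shattered sets and $\log^*$ from [SS, HHMS], and the treatment of subgraph parities from [KK].

Section 2 defines the logics. Section 3 shows how parameters control the sizes of definable sets, and Section 4 constructs nonconvergent sentences. Section 5 states and proves the main result.

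### Notation and terminology

The random graph has vertex set $V=\{1,\dots,n\}$ and edge relation $E$, and $\Gamma(v)$ is the neighbourhood of $v$. We write *whp* for "with probability tending to 1". Logarithms have base 2, $\log^*$ is the iterated logarithm, and
$$\Delta=\sqrt{n\log n}.$$
For a binary word $w$ with $a$ ones and $b$ zeros, $\beta(w)=p^a(1-p)^b$.

By Hoeffding's inequality, whp each of $n^k$ given sums of at most $n$ independent indicators is within $O(\Delta)$ of its mean, with a constant depending only on $k$. We use this to make estimates hold for all values of the parameters of a formula.

## 2. Logics with quantifiers and aggregation functions

**Definition 2.1.** A *Mostowski quantifier* is an isomorphism-closed class $Q$ of finite structures $(D,X_1,\dots,X_k)$ with $X_i\subseteq D$, together with a *width* $r\ge1$. For $|\bar y|=r$, the formula $Q\bar y(\varphi_1,\dots,\varphi_k)$ says that $V^r$, with the subsets defined by the $\varphi_i$, belongs to $Q$. The extension of first-order logic by a set $\mathcal Q$ of such quantifiers is $FO(\mathcal Q)$.

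A class may occur in $\mathcal Q$ with several widths, so this covers the quantifiers of [KW, Section 3].

**Definition 2.2.** An *aggregation function* maps $k$ finite nonempty sequences from $[0,1]$ to $[0,1]$, and is invariant under reordering each sequence. Let $\mathcal F$ be a set of aggregation functions with widths. The formulas of $PLA(\mathcal F)$ are built from constants and atomic formulas by continuous connectives and by
$$F(\varphi_1,\dots,\varphi_k:\bar y:\top),\qquad F\in\mathcal F.$$
This formula applies $F$ to the sequences of values of the $\varphi_i$ as $\bar y$ ranges over $V^r$, where $r$ is the width. Thus $PLA(\mathcal F)$ is a fragment of the logic $PLA^*$ of [KW] in which all aggregation is unconditional.

Sequences $\bar q_n$ of strictly increasing length are *convergence testing* for points $c_1,\dots,c_m$ and frequencies $\alpha_1,\dots,\alpha_m$ if their entries approach $\{c_1,\dots,c_m\}$ uniformly and the proportion near $c_i$ tends to $\alpha_i$. We call $F$ *ct-continuous* if, along any two tuples of convergence testing sequences with the same parameters, the difference of its values tends to 0. We call $\mathcal F$ *rich* if it contains $\max$ and all ct-continuous functions, with all widths.

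**Definition 2.3.** Two formulas are *asymptotically equivalent* if, for each $\varepsilon>0$, whp their values differ by at most $\varepsilon$ at every tuple. A logic has *asymptotic elimination* if every formula is asymptotically equivalent to one without quantifiers and aggregation functions. It has a *convergence law* if the value of every sentence converges in distribution.

Asymptotic elimination clearly implies a convergence law.

## 3. Controlling the sizes of definable sets

Fix a colouring of the $r$-tuples $\bar y$ with finitely many colours, defined without quantifiers from parameters $\bar x$. Fix also a complete atomic type $\theta(\bar x)$. After identifying variables, we may assume that $\theta$ makes them distinct. The *census* of a colouring is the vector $N=(N_j)$ of the sizes of its colour classes.

The *pattern* of $\bar y$ is its equality type over $\bar x$. Entries outside $\bar x$ are *free*, and the *dimension* of a pattern is the number of distinct free entries. Let $d_j$ be the largest dimension of a pattern in which colour $j$ can occur. Let $\gamma_j$ be the sum, over the patterns of that dimension, of the probability of colour $j$ given $\theta$. For a colour that cannot occur put $d_j=\gamma_j=0$.

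Let $J=\{j:d_j\ge1\}$. Choose a colour, called $0$, with $d_0=r$, and put $J^*=J\setminus\{0\}$.

**Definition 3.1.** The *window* $W_K=W_K(n)$ is the set of censuses of $V^r$ with $N_j=\gamma_j$ for $j\notin J$ and
$$|N_j-\gamma_jn^{d_j}|\le Kn^{d_j-1}\Delta\qquad(j\in J^*).$$
We identify it with a box in $\mathbb Z^{J^*}$, whose unit vectors are denoted by $e_j$.

**Lemma 3.2.** *For some $K$, whp the census lies in $W_K$ for every tuple satisfying $\theta$.*

**Proof.** Fix the tuple and expose the other vertices one at a time. Each affects $O(n^{d-1})$ tuples with a given pattern of dimension $d$. Apply the bounded differences inequality and a union bound. $\square$

We now replace the colouring by a simpler one. A *frame* is a tuple $\bar a$ of distinct vertices, of a fixed large length. It contains a subtuple $\bar a_0$ standing for $\bar x$, and patterns refer to $\bar a_0$ only. The *word* of $v\notin\bar a$ lists its adjacencies to the frame. The vertices with a given word $w$ form a *block* $A$. We put $\beta(A)=\beta(w)$, so whp $|A|=\beta(A)n+O(\Delta)$.

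The *base colouring* evaluates the original definition with two changes. Edges within $\bar a_0$ are read from $\theta$. Each potential edge at a free entry is replaced by the edge between the first free entry and a separate frame vertex reserved for it. We list the reserved vertices first in words.

Each colour has the same probability in each pattern as before, so whp the base census lies in a fixed window. The base colour of a tuple depends only on its pattern and on the adjacencies of its first free entry to the reserved vertices.

For $j\in J$ choose a pattern $\pi_j$ of dimension $d_j$ and an initial word $w_j$ which produce colour $j$. Pad the $w_j$ so that they are distinct and equally long. A block has *kind $j$* if its word begins with $w_j$. By appending the other $w_i$, and then long words with a fixed number of ones, we obtain as many blocks of each kind as we wish, all of the same density $\beta$. A *new block* is one of these that has not been used before. The number needed depends only on $r$ and $|J|$, and we fix the length of the frame accordingly.

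**Lemma 3.3.** *For every $K$ there are $K'$ and a quantifier-free family of colourings, with parameters $\bar z$ in a quantifier-free range, such that whp, for every frame, the set $S$ of their censuses satisfies*
$$W_K\subseteq S\subseteq W_{K'}.$$
*The family uses a collection of new blocks that does not depend on $K$. It changes the base colour only of tuples whose first free entry is in these blocks, and $S$ depends only on edges at the frame and edges among these blocks.*

**Proof.** Let $B,Z$ be new blocks and put $m=\lfloor p\beta n\rfloor$. Split $B$ into parts $B_w$, $w\in\{0,1\}^\ell$, by adjacency to $\ell$ distinct vertices of $Z$. For further vertices $z_w\in Z$ put
$$X=\bigcup_w\big(B_w\cap\Gamma(z_w)\big).$$
Whp all such sets have size $m+O(\Delta)$.

Fix one splitting. By Stirling's formula there is $c=c(p)>0$ such that $|B_w\cap\Gamma(z)|$ takes each integer value within $c\sqrt{|B_w|\log n}$ of its mean with probability at least $n^{-3/4}$. These events are independent for different $z$. So all these values occur, except with superpolynomially small probability. The radii add up to
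$$(c+o(1))\sqrt\beta\,\big(\sqrt p+\sqrt{1-p}\big)^\ell\Delta.$$
Hence, for any given $C$ and large enough $\ell$, the size $|X|$ takes every integer value within $C\Delta$ of $m$.

Let $j\in J^*$, $d=d_j$ and $L=d2^d$. Take $2L$ products $X_1\times\dots\times X_d$ of such sets, each factor in its own new block. For $L$ of them let $X_1$ have kind $0$, regard the product as a set of tuples of pattern $\pi_0$ by padding with frame vertices outside $\bar a_0$, and recolour it $j$. For the others let $X_1$ have kind $j$, use pattern $\pi_j$, and recolour the product $0$. Then $N_j$ changes by
$$\sum_{l\le L}\prod_{i\le d}x_{li}-\sum_{l\le L}\prod_{i\le d}x'_{li},\tag{3.1}$$
where the sizes $x_{li},x'_{li}$ can be chosen freely within $C\Delta$ of $m$. For all parameters this change is $O(n^{d-1}\Delta)$.

Every integer of absolute value at most $Cm^{d-1}\Delta/2$ can be written as
$$um^{d-1}+\sum_{i=0}^{d-2}\big(u_i\lceil\sqrt m\rceil+u_i'\big)m^i,\qquad |u|\le C\Delta,\quad 0\le u_i,u_i'\le\lceil\sqrt m\rceil.$$
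After padding with factors 1, each of these $2d-1$ terms is a product of $d$ factors. Each factor is $m$ or a difference $(m+s)-m$ with $|s|\le C\Delta$, and at least one is a difference. Expanding gives equally many positive and negative products, at most $L$ of each. So the integer has the form (3.1).

Do this for every $j\in J^*$, with $C$ large. $\square$

We fix two disjoint collections of blocks for such families, called the *control collections*.

For $v\notin\bar a$, let $\iota(v)$ be the tuple whose first free entry is $v$ and whose other free entries are fixed frame vertices. Its pattern is $\pi_j$ if $v$ has kind $j$, and $\pi_0$ if $v$ has no kind. Its base colour $c(v)\in J$ is constant on blocks, and is $j$ on blocks of kind $j$.

A *recolouring* is a map $c':V\setminus\bar a\to J$. It gives $\iota(v)$ the colour $c'(v)$, and so changes the census by a vector $x(c')\in\mathbb Z^{J^*}$.

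## 4. From discontinuity to nonconvergence

Let $f$ be any 0/1-valued function of the census, and let $Q$ be the quantifier of width $r$ expressing $f=1$. A sentence of $FO(Q)$ is *confined* if, for some $K$, each occurrence of $Q$ is conjoined with a guard such that whp every assignment satisfying the guard gives a census in $W_K$. This notion is needed only for aggregation functions. All variables below are guarded by their stated ranges.

**Proposition 4.1.** *Suppose that $p$ is algebraic and that the probability of every confined sentence converges. Then for every $K$ there is a truth value which $f$ takes throughout $W_K(n)$ for all large $n$.*

The proof occupies this section. If $f$ is constant on each window for all large $n$, apply $Q$ to the base colouring and quantify the frame existentially. Convergence shows that the constant is eventually independent of $n$. So assume, for a contradiction, that $f$ is nonconstant on some $W_K(n)$ for infinitely many $n$.

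### 4.1. Defining congruence

Fix a large constant $H$. Given $j\in J^*$, a pair $(c',c'')$ of recolourings *presents* an integer $\tau$ if both agree with $c$ on the same control collection and
$$\|x(c')\|_\infty,\ \|x(c'')\|_\infty\le H\Delta,\qquad x(c')-x(c'')=\tau e_j.$$

**Lemma 4.2.** *There are $j\in J^*$, integers $q=q_n$, and a relation $\sim$ between definable recolourings, expressible in $FO(Q)$, such that whp*
$$c'\sim c''\iff q\mid\tau\qquad\text{whenever $(c',c'')$ presents $\tau$.}$$
*This holds either*

*(A) along an infinite set of $n$ on which $q\ge n^{1/100}$, or*

*(B) for all large $n$, with $2\le q\le n^{1/100}$.*

**Proof.** Apply Lemma 3.3 to the given $K$. The sentence saying that $f$ takes both values on the family holds whp along an infinite set of $n$, hence along all $n$. So $f$ is nonconstant on a fixed window $W_{K_1}$ for all large $n$.

For any $K$, let $c'\sim_Kc''$ say that
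$$f(N+x(c'))=f(N+x(c''))\quad\text{for all }N\in S.$$
Here $S$ comes from Lemma 3.3 for a control collection left unchanged by $c'$ and $c''$, and $K'$ is chosen to serve both collections. The relation is expressed by quantifying over $\bar z$. On presenting pairs it evaluates $f$ only in $W_{K'+H}$.

Call $\tau$ a *$j$-period* on a box if $f(N)=f(N+\tau e_j)$ whenever both points are in the box. For a pair presenting $\tau$,
$$\tau\text{ is a $j$-period on }W_{K'+H}\ \Longrightarrow\ c'\sim_Kc''\ \Longrightarrow\ \tau\text{ is a $j$-period on }W_{K-H}.\tag{4.1}$$
Take $K=K_1+10H$ and $W=W_{K'+H}$.

Suppose that, for some $j$ and infinitely many $n$, there is no $j$-period in $[1,2H\Delta]$ on $W$. For these $n$ the relation $\sim_{K'+2H}$ says that $\tau=0$. So (A) holds with $q=n$.

Otherwise, for all large $n$ there is such a period in every direction. Then $f|_W$ extends to a function $\tilde f$ on $\mathbb Z^{J^*}$ with these periods. Let $q_{n,j}$ be its least positive $j$-period. If $|\tau|\le2H\Delta$, then $W_{K-H}$ contains a fundamental box for $\tilde f$ together with its translate by $\tau e_j$. By (4.1), $\sim_K$ therefore says exactly that $q_{n,j}\mid\tau$.

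Since $\tilde f$ is nonconstant, some $j$ has $q_{n,j}\ge2$ infinitely often. Recolouring one vertex from $0$ to $j$ presents the integer 1, so a confined sentence expresses $q_{n,j}\ge2$. By convergence this holds for all large $n$. Now (A) or (B) holds with $q=q_{n,j}$. $\square$

Choose new blocks $B_0,\dots,B_{100}$ of kind $0$, new blocks $B'_0,\dots,B'_{100}$ of kind $j$, and new blocks $Z_1,\dots,Z_4$. Let $o$ be a parameter in another new block. For $U\subseteq B_i$ and $v\notin B_i\cup\bar a$ put
$$h(v,U)=|\Gamma(v)\cap U|-|\Gamma(o)\cap U|.$$
Let $c_{v,U}$ give colour $j$ to $(\Gamma(v)\cap U)\cup(\Gamma(o)\cap(B_i\setminus U))$, give colour $0$ to $\Gamma(o)\cap B_i'$, and agree with $c$ elsewhere. Then
$$x(c_{v,U})=\big(h(v,U)+|\Gamma(o)\cap B_i|-|\Gamma(o)\cap B'_i|\big)e_j.$$

In every use below, and for every $n$, the set $U$ is independent of the edges joining $v$ and $o$ to $B_i$. Whp this vector is therefore $O(\Delta)$. So $(c_{v,U},c_{v',U})$ presents $h(v,U)-h(v',U)$, and with $v'=o$ it presents $h(v,U)$. Presentations on disjoint blocks can be added and subtracted.

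The constants in these estimates, and in Section 4.4, depend on the frame length and on the number of parameters used there. They do not depend on the variables $\bar z$ bound inside $\sim$. We can thus choose $H$ large enough before applying Lemma 4.2. All sentences constructed below are then confined.

We use one standard device. A family *shatters* a finite set if its traces on that set include all subsets. For a definable family this is expressible: the empty trace occurs, and any one element can be added to any trace.

**Lemma 4.3.** *Suppose that a definable family of sets $I$ has the following properties.*

1. *Whp one can quantify uniformly over all binary relations on each $I$, and $\log^*n-4\le\log^*|I|\le\log^*n$.*
2. *Along an infinite set of $n$, whp the family is nonempty.*

*Then the probability of some sentence does not converge.*

**Proof.** With binary relations we can quantify over a linear order and define doubling and exponentiation along it by recursion. So for each residue $\rho$ a sentence says that some $I$ has $\log^*|I|\equiv\rho\pmod{10}$. For some $\rho$ its probability is at least $1/20$ infinitely often. That probability tends to 0 along the $n$ with $\log^*n\equiv\rho+5\pmod{10}$. $\square$

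### 4.2. Large periods

Assume (A), and first consider only the $n$ in its infinite set. Put $\bar q=\min(q,\sqrt n)$. By unimodality, the most likely residue of $|\Gamma(v)\cap B_i|$ modulo $q$ has probability $\Theta(1/\bar q)$. Choose $1\le t\le100$ with
$$\bar q^{1/2}\le n/\bar q^{\,t}<\bar q^{3/2},$$
and pass to a subsequence on which $t$ is constant. Whp, for suitable $v_1,\dots,v_t\in B_0$, the definable set
$$U=\{v\in B_0:h(v,B_i)\equiv h(v_i,B_i)\pmod q\text{ for }1\le i\le t\}$$
has size $\Theta(n/\bar q^{\,t})$.

Whp the degrees into $U$ of all vertices of $Z_1,\dots,Z_4$ differ by $O(\sqrt{|U|\log n})=o(q)$. So congruence of these degrees is equality, and the vertices of $Z_i$ with a given degree into $U$ form a definable set.

The expected size of this set is $\Omega(\sqrt n)$ at the modal degree. It drops below 1 within $O(\sqrt{|U|\log n})$ steps, each changing it by a factor $1+o(1)$. Hence whp we can define $I\subseteq Z_1$, $T_0\subseteq Z_2$, $T_1\subseteq Z_3$ and $T_2\subseteq Z_4$ with
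$$|I|\asymp(\log\log n)^{1/2},\quad |T_0|\asymp(\log n)^{1/2},\quad |T_1|\asymp(\log\log n)^2,\quad |T_2|\asymp(\log n)^2.$$

For a small $c>0$ and all $n$, whp the neighbourhoods of vertices shatter every set of at most $c\log n$ vertices. Indeed, each trace has probability at least $n^{-1/2}$, and there are $n^{O(\log n)}$ sets and traces. The edges between the $Z_i$ have not been exposed, so further union bounds give, whp:

1. The neighbourhoods of all vertices shatter $T_0$, and those of the vertices of $T_0$ shatter $I$.
2. The vertices of $T_1$ have distinct traces on $I$, and those of $T_2$ have distinct traces on $T_1$.
3. The neighbourhoods of all vertices do not shatter $T_2$.

Now let $n$ be arbitrary, and consider all parameters for which the same formulas define sets satisfying 1–3. Conditions 2 and 3 imply whp that $|I|\ge\log\log(c\log n)$. Condition 1 lets us quantify over all families of subsets of $I$. A maximal chain gives a linear order, and then three families of pairs and singletons code a binary relation. Lemma 4.3 gives a contradiction.

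### 4.3. Intermediate periods

From now on assume (B). Suppose that $|U|\ge\sqrt n$ and that the edges from $v$ to $U$ are unexposed. Then $|\Gamma(v)\cap U|$ is uniform modulo $q$ up to an error $e^{-n^{1/3}}$, because
$$|1-p+p\omega|\le1-\Omega(q^{-2})$$
for every $q$th root of unity $\omega\ne1$.

So whp every residue occurs as $h(z,B_i)$ with $z\in Z_1$, for each $i$. Naming residues in this way, and adding presentations, we define $\mathbb Z_q=\mathbb Z/q\mathbb Z$ with $0$, $1$ and addition.

For $\bar s\in\mathbb Z_q^4$ put
$$U_{\bar s}=\{v\in B_0:h(v,B_i)\equiv s_i\text{ for }1\le i\le4\}.$$
Whp these disjoint sets all have size at least $\sqrt n$. Given these sets and the edges at $o$, the residues $h(z,U_{\bar s})$, for $z\in Z_2$, are independent and uniform up to the error above. Define
$$R_z=\{(s_1,s_2,s_3):\exists s_4\ h(z,U_{\bar s})\equiv0\},\qquad I_z=\{s:h(z,U_{(s,0,0,0)})\equiv0\}.$$
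Triples enter $R_z$ independently, with probability between $1/5$ and $4/5$. As before, whp the $R_z$ shatter every set of at most $c\log n$ triples.

Put $m=\lceil(\log n)^{2/5}\rceil$ and suppose that $q\ge m$ infinitely often. For these $n$,
$$\mathbb P(|I_z|=m)\ge m^{-m}/5=n^{-o(1)},$$
so whp some $I_z$ has size $m$.

Consider the sets $I=I_z$ such that $I^2\times\{0\}$ is shattered and $I^3$ is not. A set of size $m$ qualifies, since $m^2\le c\log n$ and $2^{m^3}>n$. For all large $n$, whp every qualifying set has size at least $(c\log n)^{1/3}$. We can quantify over binary relations on it, so Lemma 4.3 again gives a contradiction.

### 4.4. Small periods

It remains to treat the case $2\le q\le(\log n)^{2/5}$ for all large $n$. We show that a sentence whp expresses $q\mid n$. This is false for large primes $n$ and true for large factorials $n$, so it finishes the proof.

Whp $\mathbb Z_q^2\times\{0\}$ is shattered, so we can quantify over functions on $\mathbb Z_q$. Guessing partial sums, we can define the sum of any definable function $\mathbb Z_q\to\mathbb Z_q$. By iteration we can sum over $\mathbb Z_q^t$ for fixed $t$.

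**Lemma 4.4.** *Let $p$ be algebraic and let $A,A'$ be blocks. There are positive integers $\ell$, $M$ and $m_w$, for $w\in\{0,1\}^\ell$, such that*
$$M\beta(A)=\beta(A')\sum_wm_w\beta(w).$$

**Proof.** We have $\beta(A)/\beta(A')=p^a(1-p)^b=u(p)$ for some integers $a,b$ and some $u\in\mathbb Q[x]$. Let $\mu$ be the minimal polynomial of $p$. A root $p'\in[0,1]$ of $\mu$ differs from 0 and 1, and satisfies $u(p')=p'^a(1-p')^b>0$. After adding a large integer multiple of $\mu^2$, we may therefore assume that $u>0$ on $[0,1]$.

By Bernstein's theorem (see [PR]), a polynomial that is positive on $[0,1]$ has positive coefficients in the basis $x^i(1-x)^{\ell-i}$ for large $\ell$. Here the coefficients are rational. Distribute the $i$th equally among the words with $i$ ones, and clear denominators. $\square$

Since $n$ is the length of the frame plus the sizes of all blocks, it suffices to define $|A|$ modulo $q$ for an arbitrary block $A$.

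Choose $i\in\{1,2\}$ with $A\ne B_i,B_i'$. Choose new blocks $A^j,A^0,Z$ different from $A$, the first two of kinds $j$ and $0$. Apply Lemma 4.4 to $(A,A^j)$, obtaining $M$ and $m_w$, and to $(A,A^0)$, obtaining $M'$ and $m'_w$. Fix $t$ with $2^t\ge M+M'$ and $2^t\ge m_w,m'_w$ for all $w$.

Using distinct parameters from $Z$, split $A^j$ and $A^0$ into parts indexed by these words $w$. In the same way cut out disjoint sets $P_1,\dots,P_t\subseteq B_i$ of linear size. Label each $v\in A\cup A^j\cup A^0$ by
$$\big(h(v,P_1),\dots,h(v,P_t)\big)\in\mathbb Z_q^t.$$
The labels divide $A$ into definable cells $A_{\bar s}$, whp of size $\beta(A)n/q^t+O(\Delta)$. Likewise, part $w$ of $A^j$ has cells of size $\beta(A^j)\beta(w)n/q^t+O(\Delta)$, and similarly for $A^0$.

For $\bar s\ne\bar0$ define a recolouring $c'$ as follows.

- Give colour $j$ to $M$ cells of $A$, including $A_{\bar s}$.
- Give colour $0$ to $M'$ other cells of $A$, including $A_{\bar0}$.
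- Give the original colour of $A$ to $m_w$ cells in part $w$ of $A^j$, and to $m'_w$ cells in part $w$ of $A^0$, for every $w$.

For the unspecified cells use the first available labels in $\{0,1\}^t$. Then $c'$ is definable. By Lemma 4.4 the main terms cancel, so $x(c')=O(\Delta)$.

Let $c''$ be $c'$ with the colours of $A_{\bar s}$ and $A_{\bar0}$ exchanged. One control collection avoids $A$, so $(c',c'')$ presents $|A_{\bar s}|-|A_{\bar0}|$. Comparing with $h(z,B_i)$ defines the residue of this integer. Finally,
$$|A|\equiv\sum_{\bar s\in\mathbb Z_q^t}\big(|A_{\bar s}|-|A_{\bar0}|\big)\pmod q.$$
Whp this computation is correct for every frame and all auxiliary parameters. Quantifying them existentially gives the required sentence, and proves Proposition 4.1. $\square$

## 5. Convergence laws and asymptotic elimination

Let $Q_p$ be the quantifier of width 1 given by
$$Q_p=\big\{(D,X):|X|\text{ is even and }\big||X|-p|D|\big|\le|D|^{2/3}\big\}.$$

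**Theorem 5.1.** *Consider $G(n,p)$ with constant $p\in(0,1)$.*

*(i) Let $p$ be algebraic. For every set $\mathcal Q$ of Mostowski quantifiers, if $FO(\mathcal Q)$ has a convergence law then it has asymptotic elimination. The same holds for $PLA(\mathcal F)$ for every rich $\mathcal F$.*

*(ii) Let $p$ be transcendental. Then $FO(Q_p)$ has a zero-one law but does not have asymptotic elimination. There is also a rich $\mathcal F$ such that every sentence of $PLA(\mathcal F)$ converges in probability to a constant, but asymptotic elimination fails.*

**Corollary 5.2.** *For algebraic $p$, a convergence law for $FO(\mathcal Q)$ implies a zero-one law, and there is a largest set $\mathcal Q$ of Mostowski quantifiers for which it holds.*

**Proof.** Take all $Q$ for which $FO(Q)$ has a convergence law. By (i), each can be eliminated when applied to quantifier-free formulas. By induction they can be eliminated together. $\square$

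**Remark 5.3.** The width of $Q_p$ matters. If width 2 is also allowed, then
$$\exists x\big(\neg Q_py\,E(x,y)\wedge Q_pyy'\,E(x,y)\big)$$
whp says that $n$ is even.

### 5.1. Proof of Theorem 5.1(i)

For quantifiers we use induction on formulas, regarding $\exists$ as a Mostowski quantifier. Quantifier-free arguments of $Q$ define a colouring with colours in $\{0,1\}^k$, and the truth value is a function of its census. By Lemma 3.2 and Proposition 4.1, whp this value depends only on the atomic type of the parameters, in a way independent of $n$. This completes the induction.

Now let $\mathcal F$ be rich and suppose that $PLA(\mathcal F)$ has a convergence law. Continuous connectives preserve asymptotic equivalence. So consider $F(\bar\varphi:\bar y:\top)$, where each $\varphi_i$ is asymptotically equivalent to an aggregation-free $\psi_i$.

*Step 1: we may replace $\bar\varphi$ by $\bar\psi$.* Choose $\varepsilon_n\to0$ in $[0,1]$ such that whp $|\varphi_i-\psi_i|\le\varepsilon_n$ everywhere. An aggregation function which depends only on the length, and tends to 0, is ct-continuous. So some sentence $e$ has value $\varepsilon_n$ for even $n$ and 0 for odd $n$. Put
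$$\varphi_i'=\max\big(\psi_i-e,\ \min(\varphi_i,\psi_i+e)\big).$$
The sentence
$$\max_{\bar x}\big|F(\bar\varphi':\bar y:\top)-F(\bar\psi:\bar y:\top)\big|$$
is 0 for odd $n$, so it tends to 0 in probability. For even $n$, whp $\bar\varphi'=\bar\varphi$. Repeating the argument with the parities exchanged proves the claim.

Fix an atomic type of $\bar x$, and colour $\bar y$ by the values of $\bar\psi$. The value of $F$ is now a function $g$ of the census. Let $L_K$ be the set of all subsequential limits of $g(N_n)$ with $N_n\in W_K(n)$.

*Step 2: each $L_K$ is finite.* By Lemma 3.3 there is a formula $\chi(\bar z)$ whose values whp include $g(W_K)$. Here $\bar z$ includes the frame. If $\rho\in L_K$, then $\min_{\bar z}|\chi(\bar z)-\rho|$ tends to 0 in probability along a subsequence, hence along all $n$.

Suppose that $\rho_1,\rho_2,\dots\in L_K$ are distinct. For some $k(n)\to\infty$, whp each of $\rho_1,\dots,\rho_{k(n)}$ is within $1/k(n)$ of a value of $\chi$. Let $F'(\bar q)=1$ if $\bar q$ has length $n^{|\bar z|}$ with $n$ even and its entries have this approximation property. Otherwise let $F'(\bar q)=0$.

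A convergence testing sequence eventually stays away from some $\rho_i$, so $F'$ is eventually 0 on it. Thus $F'$ is ct-continuous. But $F'(\chi:\bar z:\top)$ whp indicates whether $n$ is even, a contradiction.

*Step 3: each $L_K$ is a singleton.* Otherwise choose $\xi$ between two points of some $L_K$ and outside the countable union of all the $L_K$. Let $f$ indicate that $g>\xi$. Proposition 4.1 gives a confined sentence, with window $W_{K''}$ say, whose probability does not converge.

Since $\xi\notin L_{K''}$, the values of $g$ on that window are eventually bounded away from $\xi$. A continuous connective therefore turns $g$ into $f$ there. Translating the first-order operations by $\min$, $\max$ and $1-x$, we obtain a sentence of $PLA(\mathcal F)$ which whp has the same truth value as the confined sentence. This is a contradiction.

By Lemma 3.2, $F(\bar\psi:\bar y:\top)$ is thus asymptotically equivalent to a function of the atomic type of $\bar x$. Such a function is given by an aggregation-free formula. $\square$

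### 5.2. Proof of Theorem 5.1(ii)

Let $H$ now denote a finite graph with roots named by variables from $\bar x$, in which *every component contains a root*. Let $\hom(H;\bar x)$ count its homomorphisms into the random graph with the roots placed as prescribed. Let $\mathcal R(\bar x)$ be the $\mathbb F_2$-algebra generated by the parities of these counts and by the equality indicators.

This algebra contains the atomic formulas and is closed under Boolean operations. If $\bar x$ is empty, it contains only the constants. We show that every formula of $FO(Q_p)$ whp agrees everywhere with an element of $\mathcal R(\bar x)$. Splitting into equality types, we may assume that the entries of $\bar x$ are distinct.

A *piece* $(H,S)$ has a nonempty independent set $S\subseteq V$ of roots, none of them isolated, such that $H-S$ is nonempty and connected. Its number of injective homomorphisms fixing $S$ is $|\mathrm{Aut}(H/S)|$ times its number of copies. Call the piece *odd* if $|\mathrm{Aut}(H/S)|$ is odd. Its *parity* is that of its number of copies.

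A rooted homomorphism count factors into counts for pieces and edges between roots. By inclusion–exclusion, the injective count for a piece is its homomorphism count plus an integer combination of those of its proper quotients. By induction on the number of non-root vertices, $\mathcal R$ is therefore generated, on tuples of distinct vertices, by edges between roots and parities of odd pieces.

The next lemma is a version of the equidistribution theorem of Kolaitis and Kopparty, with their proof.

**Lemma 5.4.** *Take boundedly many odd pieces of bounded size, pairwise nonisomorphic over their roots, with roots in a set $S^*$ of bounded size. Given the edges within $S^*$, their parities are within $e^{-\Omega(n)}$ of independent uniform bits.*

**Proof.** We use the following bound from [KK, Section 4], which extends [BNS]. If
$$P=\sum_{i\le m}\prod_{l\le d}x_{il}+R$$
over $\mathbb F_2$, where $\deg R<d$ and the $x_{il}$ are independent Bernoulli($p$) variables, then $|\mathbb E(-1)^P|\le e^{-\Omega(m)}$.

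It suffices to bound the bias of each nonempty sum of the parities. In such a sum choose $(H,S)$ with the largest number $d$ of edges and, subject to this, with $|S|$ least. In the complete graph on $V$ choose $\Omega(n)$ copies of it whose non-root parts are disjoint and avoid $S^*$. Fix all edges outside these copies.

A remaining monomial of degree $d$ comes from a copy of some $(H',S')$ inside their union. Then $S'\subseteq S$, so $S'=S$. Since $H'-S$ is connected, this copy is one of the chosen copies. The sum therefore has the displayed form. $\square$

Let $g\in\mathcal R(\bar x,y)$, and let $\bar a$ consist of $k$ distinct vertices. For $y\notin\bar a$, the value $g(\bar a,y)$ is determined by three things:

- a finite list $D$ of values of elements of $\mathcal R(\bar x)$ at $\bar a$;
- the word $w\in\{0,1\}^k$ of $y$ over $\bar a$;
- the parities of finitely many odd pieces having $y$ as a root.

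Let $\lambda_w(D)\in\mathbb Q$ be the proportion of assignments to the last parities that give $g=1$, and put
$$\alpha(D)=\sum_w\lambda_w(D)\beta(w).$$
By Lemma 5.4, a product of $2s$ factors $g(\bar a,y)-\alpha(D)$ has exponentially small expectation if some $y$ occurs only once. The $2s$th moment of their sum over $y$ is thus $O(n^s)$. Taking $s$ large, we find that whp, for all $\bar a$,
$$|\{y:g(\bar a,y)=1\}|=\alpha(D)n+O(n^{3/5}).\tag{5.1}$$

If $\lambda_w(D)=0$, then no $y\notin\bar a$ with word $w$ satisfies $g$. So whp $\exists y\,g$ holds exactly when $\alpha(D)>0$ or $g(\bar a,a_i)=1$ for some $i$. This condition belongs to $\mathcal R(\bar x)$.

Now consider $Q_py\,g$. By (5.1), it is false if $\alpha(D)\ne p$. If $\alpha(D)=p$, it tests the parity of the set defined by $g$. In that case transcendence gives the polynomial identity
$$\sum_w\lambda_w(D)\,x^{|w|}(1-x)^{k-|w|}=x,$$
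where $|w|$ is the number of ones. Setting $x=0$ gives $\lambda_{0\cdots0}(D)=0$. Hence every $y\notin\bar a$ satisfying $g$ has a neighbour in $\bar a$.

Let $g'$ be $g$ with the indicators of $y=x_i$ replaced by 0. Up to corrections from $y\in\bar a$, which belong to $\mathcal R(\bar x)$, the required parity is
$$\sum_{y\in V}g'(\bar a,y)\Big(1-\prod_{i\le k}\big(1-E(a_i,y)\big)\Big).$$
Each monomial of the summand counts homomorphisms of a graph in which the root $y$ is adjacent to another root. Summing over $y$ makes it an ordinary vertex, and every component still contains a root. So the sum belongs to $\mathcal R(\bar x)$.

This completes the induction and proves the zero-one law. Whp $Q_py\,E(x,y)$ defines the vertices of even degree, and by (5.1) these are about half of all vertices. All vertices have the same atomic type, so elimination fails.

For aggregation functions, put $F_p(\bar q)=\min_i|2q_i-1|$ if $\{i:q_i>1/2\}$ satisfies $Q_p$, and $F_p(\bar q)=0$ otherwise. Let $\mathcal F$ be the smallest rich set containing $F_p$ with width 1. We claim that each formula is asymptotically equivalent to a real function of finitely many elements of $\mathcal R(\bar x)$. Connectives preserve this, and there are three other cases.

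- For $\max$, use the treatment of $\exists$ above.
- For a ct-continuous function, iterate (5.1). This gives convergence testing sequences whose parameters are determined by finitely many elements of $\mathcal R(\bar x)$. Subsequences of convergence testing sequences are convergence testing, so the values converge, uniformly, to a limit depending only on these parameters.
- For $F_p$, the set of limiting values taken by its argument is determined as for $\max$. If this set contains $1/2$, then $F_p$ tends to 0. Otherwise an element of $\mathcal R(\bar x,y)$ defines the entries above $1/2$, and the treatment of $Q_p$ applies.

Thus every sentence converges in probability to a constant, whereas $F_p(E(x,y):y:\top)$ cannot be eliminated. $\square$

## 6. Conclusion

On $G(n,p)$ with constant algebraic $p$, and in particular for the uniform distribution on graphs, every convergence law for Mostowski quantifiers comes from asymptotic elimination. The same is true for rich sets of unconditional aggregation functions.

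For transcendental $p$ a quantifier can detect the parities of degrees without detecting the parity of $n$, and the implication fails. Formulas of that logic still reduce to a simple sublogic, as in the general scheme of [KW], but the sublogic consists of rooted parity counts rather than quantifier-free formulas.

## References

[ABL] S. Adam-Day, M. Benedikt, A. Larrauri, Convergence laws for extensions of first-order logic with averaging, arXiv:2504.14270.

[BNS] L. Babai, N. Nisan, M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, *J. Comput. System Sci.* 45 (1992).

[BZ] M. Benedikt, M. Zhukovskii, A logical approach to concentration, arXiv:2602.17752.

[HHMS] S. Haber, T. Hershko, M. Mirabi, S. Shelah, First-order logic with equicardinality in random graphs, *CSL 2025*, LIPIcs 326, article 12.

[Kai] R. Kaila, On almost sure elimination of numerical quantifiers, *J. Logic Comput.* 13 (2003).

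[KK] P. G. Kolaitis, S. Kopparty, Random graphs and the parity quantifier, *J. ACM* 60 (2013), arXiv:0904.2436.

[KL] H. J. Keisler, W. B. Lotfallah, Almost everywhere elimination of probability quantifiers, *J. Symbolic Logic* 74 (2009), 1121–1142.

[KW] V. Koponen, F. Weitkämper, A general approach to asymptotic elimination of aggregation functions and generalized quantifiers, arXiv:2304.07865.

[Luo] K. Luosto, Equicardinality on linear orders, *LICS 2004*.

[PR] V. Powers, B. Reznick, Polynomials that are positive on an interval, *Trans. Amer. Math. Soc.* 352 (2000).

[Sh] S. Shelah, Random graph: stronger logic but with the zero one law, arXiv:1511.05383.

[SS] S. Shelah, J. Spencer, Zero-one laws for sparse random graphs, *J. Amer. Math. Soc.* 1 (1988).
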